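# Sharp Limits for Lyapunov-Net: The Exponential Cost of Lyapunov Functions for Lipschitz Systems in Dimension Five and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of a Lyapunov function that is valid on $[-1,1]^d$ outside a ball of radius $\delta$. The vector field is $L$-Lipschitz on $\mathbb R^d$ and has a global Lyapunov function that lies between $\alpha\|x\|$ and $\beta\|x\|$ and decreases at rate at least $\gamma\|x\|$. Fix $d\ge5$ and $0<\alpha<\beta$, and let $\chi=L(\beta-\alpha)/\gamma\to\infty$. We prove that
$$e^{(1+o(1))\,d\chi/2}\,\log(1/\delta)$$
collocation points, and as many bits, are sufficient and necessary, uniformly in $\delta\le1/4$. RePU Lyapunov-Nets with this many nonzero weights and depth $O(\log(\chi+\log(1/\delta)))$ suffice. At such depths their size is optimal up to $e^{o(\chi)}$ and a power of $\log\log(4/\delta)$. The upper bound comes from a converse function that looks both forward and backward in time. The lower bound comes from explicit stable systems whose nearly closed orbits fill a set of almost full dimension.

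## I. INTRODUCTION

A Lyapunov function reduces the stability of $x'=f(x)$ to a differential inequality, and neural networks are now a common way to look for one. Gaby, Zhang and Ye [1] introduced the Lyapunov-Net
$$V_\theta(x)=|\phi_\theta(x)-\phi_\theta(0)|+\bar\alpha\|x\|,\qquad \bar\alpha>0, \tag{1}$$
where $\phi_\theta$ is a feed-forward network with the RePU activation $t\mapsto(t)_+^2$. Their theory concerns $L$-Lipschitz fields that have a Lyapunov function with linear bounds $\alpha,\beta$ and decrease rate $\gamma$. It asks for decrease outside a ball of radius $\delta$, and it uses on the order of $(c^{-1}\log(1/\delta))^d$ collocation points. The constant $c$ depends on the size of the network, which is not estimated.

We ask how small the network and the collocation set can be made. Lower bounds from approximation theory do not settle this. A stable system has many Lyapunov functions, and a network is free to pick the simplest one, however badly conditioned. We need systems for which every Lyapunov function is expensive.

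The answer is governed by the single number $\chi=L(\beta-\alpha)/\gamma$. In the following summary, the assumptions hold on all of $\mathbb R^d$, the numbers $d$ and $\alpha<\beta$ are fixed, and $\chi\to\infty$.

- In every dimension, $e^{(1+o(1))d\chi/2}\log(1/\delta)$ collocation points, bits, or nonzero weights in $[-1,1]$ suffice (Theorem 1).
- For $d\ge5$, that many points and bits are necessary. This holds for every representation of the function, and for adaptive and randomized sampling. For Lyapunov-Nets with arbitrary real weights, the bound holds up to factors involving the depth and $\log\log(4/\delta)$ (Theorem 2).
- For Lipschitz systems with $\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|$, where $K>1$ is fixed, the same results hold with $\chi=(L/\lambda)\log K$. For $d\ge 5$ the optimal number of points is thus $K^{(1+o(1))dL/(2\lambda)}\log(1/\delta)$ (Theorem 3).

Section II reviews earlier work. Section III contains the constructions and all proofs. Section IV compares the bounds with existing ones, and Section V concludes.

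## II. RELATED WORK

We discuss neural and sample-based certificates first, then quantitative converse theorems, and then the tools we borrow.

*a) Neural Lyapunov functions and certification from samples.* Chang, Roohi and Gao [2] train a network against a falsifier. Grüne [3] obtains networks of size polynomial in $d$ under a small-gain condition, and Liu [4] proves a universal approximation theorem for maximal Lyapunov functions. Certificates learned or verified from samples are studied in [5], [6]. The upper bound closest to ours is due to Siegelmann, Paganini and Mallada [7]. They certify practical exponential stability from $O(\log(1/\delta))$ trajectories, using recurrence in place of monotone decrease. The sufficiency of a single logarithm is therefore already known in that model.

*b) Quantitative converse theorems.* The classical converse function integrates the flow forward until the norm has contracted [8, Theorem 4.14]. Its gradient bound grows at least like $K^{L/\lambda}$, up to polynomial factors. Peet and Papachristodoulou [9] give a degree bound, exponential in $L/\lambda$, for sum-of-squares Lyapunov functions. Ahmadi and Jungers [10] show that no uniform complexity bound exists for several classes of Lyapunov functions of switched linear systems.

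The lower bound closest to ours is due to Zhao, Zhao and Gan [11]. For certain classes of polynomial fields in dimension at least eight, they prove that the worst-case degree of a polynomial or rational Lyapunov function is $\exp(\Theta(L/\lambda))$. The constants in their two exponents are not matched. Like them, we use only the order that trajectories impose on the values of a Lyapunov function.

*c) Tools.* Gluing local Taylor polynomials into a network, and deriving size lower bounds from VC dimension, follow Yarotsky [12]; see [13] for Sobolev norms. Exact RePU multiplication is from [14], and the VC bound is from [15]. Inserting a circulating flow into a uniform one goes back to Wilson's plugs [16]. The return map of our plug is a composition of shears of Hénon type.

## III. PROPOSED CONSTRUCTIONS

Let $\Omega=[-1,1]^d$ and $\Omega_\delta=\Omega\setminus B(0;\delta)$, where $0<\delta\le1/4$. The norm $\|\cdot\|$ is Euclidean, and $\Phi^t$ is the flow of $f$. Fix $0<\alpha<\beta$. Let $\mathcal F$ be the class of fields $f:\mathbb R^d\to\mathbb R^d$ that satisfy the following two assumptions.

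**Assumption 1.** The field $f$ vanishes at $0$ and has Lipschitz constant at most $L$.

**Assumption 2.** Some continuous $V^*$, of class $C^1$ on $\mathbb R^d\setminus\{0\}$, satisfies
$$\alpha\|x\|\le V^*(x)\le\beta\|x\|,\qquad DV^*(x)\cdot f(x)\le-\gamma\|x\|\qquad(x\ne0).$$

These are the assumptions of [1] with two changes. We do not ask for differentiability at $0$, which the two-sided bound on $V^*$ rules out. We also impose the assumptions on $\mathbb R^d$ instead of $\Omega$. The upper bound uses this, and it only strengthens the lower bound.

**Definition 1.** A positive definite $V:\Omega\to\mathbb R$ is a *$\delta$-accurate Lyapunov function* for $f$ if it strictly decreases along every solution arc contained in $\Omega_\delta$.

No regularity or margin is required, so this includes the $\delta$-accurate functions of [1].

**Definition 2.** A finite set $X$ *certifies* $f$ if a single function is a $\delta$-accurate Lyapunov function for every field that satisfies Assumption 1 and agrees with $f$ on $X$.

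Any guarantee that uses only Assumption 1 and the values of $f$ on $X$ requires $X$ to certify $f$.

Fix $\varepsilon\in(0,1)$ and put
$$\chi=\frac{L(\beta-\alpha)}{\gamma},\qquad S_\pm=e^{(1\pm\varepsilon)d\chi/2}\log(1/\delta).$$
Positive constants $C,c$, and the threshold implied by "$\chi$ large", depend only on $d,\alpha,\beta,\varepsilon$. Rescaling time preserves $\chi$. In all lemmas and proofs we therefore take $L=1$, so that $\gamma=(\beta-\alpha)/\chi$. Biases are counted as weights.

### A. A two-sided converse function and its properties

Assumption 2 forces progress over a time window slightly longer than $\chi$. If the window is centered at the present time, nearby trajectories have only about $\chi/2$ time units in which to separate.

**Lemma 1.** *For $\chi$ large and $f\in\mathcal F$, there is a function $U$ with Lipschitz constant $A:=C\chi^2e^{\chi/2}$ such that $U(0)=0$, $U(x)\ge\|x\|$, and $DU(x)\cdot f(x)\le-\|x\|$ almost everywhere.*

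*Proof.* Let $\tau=(\chi+1)/2$ and $r(t)=\|\Phi^tx\|$. Integrating Assumption 2 gives
$$\alpha r(\tau)+\gamma\int_{-\tau}^{\tau}r\le\beta r(-\tau).$$
Let $w$ be affine with $w(-\tau)=\beta$ and $w(\tau)=\alpha$. Its slope is $-\gamma'$, where $\gamma'=(\beta-\alpha)/(\chi+1)$. Define
$$W(x)=\int_{-\tau}^{\tau}w(t)\,\|\Phi^tx\|\,dt. \tag{2}$$
Since $r(t)\ge e^{-|t|}\|x\|$ and $\tau\ge1$, we have $\int_{-\tau}^\tau r\ge\|x\|$. Hence $W\ge\alpha\|x\|$, and integration by parts gives
$$\frac{d}{ds}W(\Phi^sx)\Big|_{s=0}=\alpha r(\tau)-\beta r(-\tau)+\gamma'\int_{-\tau}^{\tau}r\le-(\gamma-\gamma')\|x\|.$$
The map $\Phi^t$ is $e^{|t|}$-Lipschitz, so $W$ is $2\beta e^\tau$-Lipschitz. Since $\gamma-\gamma'=(\beta-\alpha)/(\chi(\chi+1))$, the function $U=W/(\gamma-\gamma')$ has the stated properties. ∎

The next lemma is used for both the upper and the lower bound.

**Lemma 2.** *Let $f$ satisfy Assumption 1. Let $U$ be $A_0$-Lipschitz with $DU\cdot f\le-\gamma_0\|x\|$ almost everywhere, where $\gamma_0>0$. For $0<s\le1/2$ there is a continuous $U_s$, smooth away from $0$, such that for $x\neq0$ and $j\ge1$,*
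$$|U_s-U|\le A_0s\|x\|,\qquad DU_s\cdot f\le-(\gamma_0-3A_0s)\|x\|,\qquad\|D^jU_s\|\le C_jA_0(s\|x\|)^{1-j}.$$

*Proof.* Let $\psi$ be a smooth probability density supported in the unit ball. Put $x_y=x+s\|x\|y$ and $U_s(x)=\int U(x_y)\psi(y)\,dy$. The first bound is immediate. Next,
$$DU_s(x)\cdot f(x)=\int DU(x_y)\cdot\Big(f(x)+s\,\frac{x\cdot f(x)}{\|x\|}\,y\Big)\psi(y)\,dy.$$
The vector in parentheses is within $2s\|x\|$ of $f(x_y)$. The integral is therefore at most $-\gamma_0(1-s)\|x\|+2A_0s\|x\|$. Since $\|f(x)\|\le\|x\|$ forces $\gamma_0\le A_0$, the second bound follows.

Finally, $U_s(x)$ is the integral of $U(y)$ against the kernel $(s\|x\|)^{-d}\psi((y-x)/(s\|x\|))$. The $j$-th $x$-derivatives of this kernel are supported in $\|y-x\|\le s\|x\|$, are bounded by $C_j(s\|x\|)^{-d-j}$, and have integral zero. Replacing $U(y)$ by $U(y)-U(x)$ in the differentiated integral gives the third bound. ∎

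### B. Approximation and certification by Lyapunov-Nets

**Theorem 1.** *Let $d\ge1$, let $\chi$ be large, and let $0<\delta\le1/4$.*

*(a) Every $f\in\mathcal F$ has a RePU Lyapunov-Net $V_\theta$ with at most $S_+$ nonzero weights, all in $[-1,1]$, and depth at most $C\log(\chi+\log(1/\delta))$, with the following property. It is $C^1$ near $\Omega_\delta$, and $DV_\theta\cdot g<0$ on $\Omega_\delta$ for every field $g$ with $\|g(x)-f(x)\|\le Le^{-(1+\varepsilon)\chi/2}\|x\|$ on $\Omega_\delta$. In particular, it is $\delta$-accurate for $f$.*

*(b) One set $X\subset\Omega_\delta$ of at most $S_+$ points certifies every $f\in\mathcal F$, by means of the net in (a).*

*(c) There is a list of at most $2^{S_+}$ such nets that contains a $\delta$-accurate Lyapunov function for every $f\in\mathcal F$. A suitable entry is determined by the values of $f$ on $X$.*

*Proof.* Apply Lemma 2 to the function of Lemma 1, with $s=1/(12A)$. The result $\tilde U$ satisfies
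$$\tilde U\ge\tfrac{11}{12}\|x\|,\qquad D\tilde U\cdot f\le-\tfrac34\|x\|,\qquad\|D^j\tilde U\|\le C_jA^j\|x\|^{1-j}.$$

*Approximation.* The function
$$\Theta(t)=1-\tfrac29\big[(t-1)_+^2-2(t-\tfrac52)_+^2+(t-4)_+^2\big]$$
is $C^1$, equals $1$ for $t\le1$, and vanishes for $t\ge4$. For $-d\le j\le\lceil\log_2(1/\delta)\rceil+1$, put
$$\pi_j(x)=\Theta(4^j\|x\|^2)-\Theta(4^{j+1}\|x\|^2).$$
These functions sum to $1$ near $\Omega_\delta$, and $\pi_j$ is supported in $2^{-j-1}\le\|x\|\le2^{1-j}$. Let $\mathcal B$ be the $d$-fold tensor product of the quadratic B-spline $\frac12\sum_{i=0}^3(-1)^i\binom3i(t-i)_+^2$. Its integer translates sum to $1$.

Let $q=\lceil2/\varepsilon\rceil$, $h=h_*A^{-1-1/q}$ and $h_j=2^{-j}h$, where $h_*$ is a small constant. Let $P_y$ be the Taylor polynomial of $\tilde U$ of degree $q$ at $y$. Define
$$\phi(x)=\sum_j\ \sum_{\substack{y\in h_j\mathbb Z^d\\ 2^{-j-2}\le\|y\|\le2^{2-j}}}\pi_j(x)\,\mathcal B\Big(\frac{x-y}{h_j}\Big)P_y(x). \tag{3}$$
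The factors multiplying the $P_y$ form a partition of unity near $\Omega_\delta$, with bounded overlap and gradients at most $C/h_j$. On the support of a term, Taylor's theorem gives
$$|P_y-\tilde U|\le Ch_*^qh_j,\qquad\|DP_y-D\tilde U\|\le Ch_*^q.$$
For small $h_*$ we obtain $|\phi-\tilde U|\le\|x\|/8$ and $\|D\phi-D\tilde U\|\le1/8$ on $\Omega_\delta$. In particular $\phi>0$ there, while $\phi(0)=0$.

Hence $V=|\phi-\phi(0)|+\|x\|/8$ satisfies $DV\cdot f\le-\|x\|/2$ and $\|DV\|\le CA$ on $\Omega_\delta$. With $\mu=c/A$ for a small constant $c$, it follows that
$$\|g(x)-f(x)\|\le\mu\|x\|\ \text{ on }\Omega_\delta\quad\Longrightarrow\quad DV\cdot g<0\ \text{ on }\Omega_\delta. \tag{4}$$
For $\chi$ large, $\mu\ge e^{-(1+\varepsilon)\chi/2}$.

*Size.* The sum (3) has at most $CA^{d(1+1/q)}\log(1/\delta)$ terms. Each is computed by a bounded number of additions, multiplications and RePU evaluations, from $x$ and from constants of modulus at most $(A/\delta)^C$. The identities
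$$t^2=(t)_+^2+(-t)_+^2,\qquad st=\tfrac14\big((s+t)^2-(s-t)^2\big)$$
implement products, and the identity map, with weights in $[-1,1]$.

The first $C\log(\chi+\log(1/\delta))$ layers carry $x$ along and square the number $2$ repeatedly, until it exceeds all the constants needed. Each constant is then this number times a weight in $[-1,1]$. Each term of (3) becomes a subnetwork of bounded size, and the output unit adds them. For $\chi$ large the total size is at most $S_+$, which proves (a).

*Points and bits.* In each shell $\Omega_\delta\cap\{2^{-j-1}\le\|x\|\le2^{-j}\}$, take a maximal $\mu2^{-j-3}$-separated set, and let $X$ be the union of these sets. Then $|X|\le C\mu^{-d}\log(1/\delta)\le S_+$, and every $x\in\Omega_\delta$ is within $\mu\|x\|/4$ of $X$. So if $g$ is $1$-Lipschitz and $\|g(y)-f(y)\|\le\mu\|y\|/4$ on $X$, the hypothesis of (4) holds. This proves (b).

For (c), divide the closed unit ball into at most $C\mu^{-d}$ parts of diameter at most $\mu/4$. Record which part contains $f(y)/\|y\|$, for each $y\in X$. This takes at most $C\chi|X|\le S_+$ bits. The net of any one field in $\mathcal F$ serves all fields in $\mathcal F$ with the same record. ∎

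### C. Hard systems and their properties

From now on $d\ge5$. We build a flow in a solid torus with almost $\eta^{-(d-1)}$ orbits that miss closing up by an amount of order $\eta$. Nevertheless, every orbit leaves the torus within time about $2\log(1/\eta)$.

The cross-section consists of two blocks, each carrying a Cantor set. The distance from the Cantor set in one block is amplified and written into the other. Each block needs two dimensions, so that a curve can run through the gaps of its Cantor set. One more dimension serves as a clock.

Fix $\nu\in(0,1/10]$ so small that
$$(\alpha+\nu)(1+3\nu)+(1+2\nu)(1-\tfrac\varepsilon2)(\beta-\alpha)<\beta,\qquad\frac{(1-\nu)(1-\varepsilon/2)}{1+10\nu}>1-\frac{3\varepsilon}4. \tag{5}$$
Choose an integer $b\ge2$ such that $R=4b+1$ satisfies $b\ge R^{1-\nu}$. Then choose $\Lambda\ge20R$ so large that
$$\vartheta:=4R/\Lambda,\qquad P:=2\log\Lambda+15,\qquad\omega:=2\pi/P$$
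satisfy $P\le(2+\nu)\log(1/\vartheta)$ and $7\omega\le\nu$. Note that $\vartheta\le1/5$. For an integer $n\ge1$, put
$$\eta=R^{-n},\qquad N=4/\eta,\qquad\kappa=\eta/(100R).$$
Constants $C,c$ never depend on $n$.

Let
$$E=\Big\{\sum_{j=1}^nc_jR^{-j}:\ c_j\in\{0,\dots,b-1\}\Big\}\subset[0,\tfrac14]\cap\eta\mathbb Z.$$
This set has $b^n$ elements. For $y\in\mathbb R^l$, let $\rho(y)$ be the distance from $y$ to $E^l$ in the maximum norm. We regard $\mathbb R^2$ as the span of the first two coordinates of $\mathbb R^l$.

**Lemma 3.** *There is a $2$-Lipschitz curve $\Gamma:[0,\infty)\to[0,\frac12]^2$, with $\Gamma(0)=0$ and $\Gamma(r)=(\frac12,\frac12)$ for $r\ge\frac12$, such that*
$$\rho(y)+\rho(y+\Gamma(r))\ge\frac r{2R}\qquad(y\in\mathbb R^l,\ l\ge2,\ 0\le r\le\tfrac12).$$

*Proof.* Define a staircase $\Gamma_0$ on $[\frac12,\frac R2]$, whose endpoints lie in $\mathbb Z+\frac12$ because $R$ is odd. For $s\in\mathbb Z+\frac12$, on the interval $[s,s+1]$ it moves at speed $2$ from $(s,s)$ to $(s+1,s)$ and then to $(s+1,s+1)$. At every moment one of its coordinates lies in $\mathbb Z+\frac12$.

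For $j\ge1$ and $R^{-j}/2\le r\le R^{1-j}/2$, put $\Gamma(r)=R^{-j}\Gamma_0(R^jr)$. These pieces join to a $2$-Lipschitz curve.

Since $(b-1)/(R-1)\le\frac14$, we have $R^j(E-E)\subset\mathbb Z+[-\frac14,\frac14]$. So one coordinate of $\Gamma(r)$ is at distance at least $R^{-j}/4\ge r/(2R)$ from $E-E$. On the other hand, every coordinate of $\Gamma(r)$ is within $\rho(y)+\rho(y+\Gamma(r))$ of $E-E$. ∎

Let $k=d-1$ and $z=(u,v)\in\mathbb R^2\times\mathbb R^{d-3}$, and let $e$ be the first coordinate vector. A *sign array* is a family $\sigma_{p,j}\in\{\pm1\}$ indexed by $p\in E^k$ and $1\le j\le N$. It is *admissible* if, for each $p$, exactly $3N/4$ of its signs are $+1$.

We define a field $g_\sigma(t,z)$, of period $P$ in $t$, in three stages.

*Stage 1: two shears.* Let $\zeta(z)=\min\{1,(3-\|z\|_\infty)_+\}$ and
$$G_1(z)=\zeta(z)\big(0,\Gamma(\Lambda\rho(u))\big),\qquad G_2(z)=\zeta(z)\big(\Gamma(\Lambda\rho(v)),0\big).$$
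Let $S_1,S_2$ be the time-one maps of these fields. Their Lipschitz constants may be of order $\Lambda$, but we realize each map in time about $\log\Lambda$ with Lipschitz constant close to $1$.

Put $\Delta(u,v)=(\Lambda^{1/2}u,\Lambda^{-1/2}v)$. The field
$$\tilde G_1(z):=\Delta G_1(\Delta^{-1}z)=\Lambda^{-1/2}\zeta(\Delta^{-1}z)\big(0,\Gamma(\Lambda\rho(\Lambda^{-1/2}u))\big)$$
is $3$-Lipschitz, and so is $\tilde G_2(z):=\Delta^{-1}G_2(\Delta z)$. Put $a_0=3\sqrt{k\Lambda}$, $a_1=a_0e^{1/\nu}$ and
$$G_0(z)=\min\big\{1,\big(1-\nu\log(\|z\|/a_0)\big)_+\big\}\,(u,-v).$$
This field is $(1+\nu)$-Lipschitz. The fields $G_0,\tilde G_1,\tilde G_2$ all vanish for $\|z\|\ge a_1$.

Let $t_0=\frac12\log\Lambda$. The time $\pm t_0$ maps of $G_0$ are homeomorphisms that agree with $\Delta^{\pm1}$ on $[-3,3]^k$, which contains the supports of $G_1$ and $G_2$. Consequently, following the five fields
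$$G_0,\quad\tilde G_1/3,\quad-G_0,\quad\tilde G_2/3,\quad G_0\qquad\text{for the times}\qquad t_0,\quad3,\quad2t_0,\quad3,\quad t_0$$
produces exactly the map $S_2\circ S_1$. We switch each field on and off with a trapezoidal factor in $t$ of height $1$ and slopes $\pm1$. This costs one extra time unit per field, so the stage lasts $2\log\Lambda+11$.

*Stage 2: a small kick.* This stage lasts one time unit, which we divide into $N$ equal intervals. Let $\tau_j(t)$ be the tent function of height $4\kappa$ on the $j$-th interval. Its integral is $2\kappa/N$. For $p\in E^k$ let
$$\zeta_p(z)=\min\{1,(2-4\|z-p\|_\infty/\eta)_+\}.$$
The sets $\{\zeta_p>0\}$ are disjoint. The field in this stage is
$$\sum_{p,j}\sigma_{p,j}\,\tau_j(t)\,\zeta_p(z)\,e. \tag{6}$$
Its Lipschitz constants in $z$ and $t$ are at most $16\kappa/\eta<1$ and $8\kappa N<1$.

If $\sigma$ is admissible, then $\int\sum_j\sigma_{p,j}\tau_j\,dt=\kappa$ for each $p$, so the stage produces the time-$\kappa$ map of $\sum_p\zeta_pe$. It moves every point along $e$ by an amount in $[0,\kappa]$. The amount is exactly $\kappa$ if $\rho(z)\le\eta/5$.

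*Stage 3: a drift.* Let $Q'=[-\frac1{16},\frac5{16}]^k$ and
$$w_0(z)=\min\{1,\operatorname{dist}(z,Q')\},\qquad w_1(z)=\min\{1,(\|z\|-a_1)_+\}.$$
We add the background field $w_1e$ throughout Stages 1 and 2. This changes nothing in the invariant ball $\|z\|\le a_1$. Stage 3 lasts three time units. The field passes linearly from $w_1e$ to $w_0e$ in the first, equals $w_0e$ in the second, and returns linearly to $w_1e$ in the third.

The three stages last $P$ in total. The field $g_\sigma$ is $(1+\nu)$-Lipschitz in $z$, is $C$-Lipschitz in $t$, and is bounded by $C$. It equals $e$ for $\|z\|\ge a_2:=a_1+1$.

**Lemma 4.** *If $\sigma$ is admissible, every solution of $z'=g_\sigma(t,z)$ lies in the ball $\|z\|<a_2$ during at most one time interval, of length at most $(2+\nu)\log(1/\eta)+C$.*

*Proof.* A solution that leaves the ball continues along a straight line and does not return. Let $z_j=(u_j,v_j)=z(jP)$ and $Q=(-\frac18,\frac38)^k$. No coordinate is decreased by $S_1$, by $S_2$, by the net effect of Stage 2, or by the drifts. So every coordinate of $z_j$ is nondecreasing in $j$, and $J=\{j:z_j\in Q\}$ is an interval of integers.

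*Steps that end outside $Q$.* If $z_{j+1}\notin Q$, then $\operatorname{dist}(z_{j+1},Q')\ge\frac1{16}$. The first coordinate then gains at least $\frac1{32}$ in the preceding Stage 3. Indeed, a smaller gain would give $w_0\ge\frac1{32}$ throughout that stage, and the middle time unit alone would contribute $\frac1{32}$. Hence at most $64a_2+1$ indices outside $J$ have $\|z_j\|<a_2$.

*Steps inside $Q$.* Suppose $j,j+1\in J$. The cutoff $\zeta$ is inactive in this step. Since $Q$ is open and has side $\frac12$, neither shear can add $(\frac12,\frac12)$. Therefore
$$\Lambda\rho(u_j)<\tfrac12,\qquad\Lambda\rho(v_{j+1})<\tfrac12.$$
If also $j+2\in J$, then $\Lambda\rho(u_{j+1})<\frac12$ as well, so $z_{j+1}\in Q'$. Points of $Q'$ are at rest in Stage 3, so by uniqueness that stage did not move the solution. Thus
$$v_{j+1}=v_j+\Gamma(\Lambda\rho(u_j)),\qquad u_{j+1}=u_j+\Gamma(\Lambda\rho(v_{j+1}))+\kappa_je,\qquad0\le\kappa_j\le\kappa. \tag{7}$$

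Let $s$ be the least integer with $\vartheta^{2s}\le\vartheta\kappa$. We claim that $|J|\le2s+2$. If not, we may shift indices so that $J\supset\{-s,\dots,s+2\}$. Then (7) holds for $|j|\le s$. Put $r_{2j}=\rho(v_j)$ and $r_{2j+1}=\rho(u_j)$. Lemma 3 and (7) give
$$r_{i-1}+r_{i+1}+\kappa\ge\frac\Lambda{2R}\,r_i,\qquad\text{hence}\qquad r_i\le\vartheta\max\{r_{i-1},r_{i+1}\}+\frac{\vartheta\kappa}2,$$
for $-2s<i<2s+3$. All the numbers $r_{-2s},\dots,r_{2s+3}$ are at most $1$. Iterating $2s$ times yields
$$r_1,\ r_2,\ r_3\le\vartheta^{2s}+\frac{\vartheta\kappa}{2(1-\vartheta)}\le2\vartheta\kappa.$$

It follows that $\|\Gamma(\Lambda r_2)\|\le4\Lambda\vartheta\kappa=0.16\,\eta$. In the step from $z_0$ to $z_1$, the point that enters Stage 2 is $(u_0+\Gamma(\Lambda r_2),v_1)$. It has $\rho\le0.16\,\eta+2\vartheta\kappa\le\eta/5$, so $\kappa_0=\kappa$.

The first coordinate of $u_1-u_0$ therefore lies in $[\kappa,\eta/2]$. It is at distance at least $\kappa$ from $E-E\subset\eta\mathbb Z$, which gives $r_1+r_3\ge\kappa$. This contradicts $r_1+r_3\le4\vartheta\kappa<\kappa$, and the claim follows.

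The time in the ball is at most $P(2s+64a_2+4)$. Since $2s\le\log(1/\eta)/\log(1/\vartheta)+C$, the choice of $\Lambda$ gives the stated bound. ∎

We now turn $g_\sigma$ into an autonomous field with a stable equilibrium. Let $a\ge4a_2$ be a large constant, and use the coordinates
$$\xi(s,z)=\big(z_1,\dots,z_{k-1},\,(a+z_k)\cos\omega s,\,(a+z_k)\sin\omega s\big)\in\mathbb R^d,\qquad z_k>-a.$$
Define a field $F$ by
$$z'=g_\sigma(s,z),\qquad s'=\min\{1,(2-4\|z\|/a)_+\}.$$
Where $\|z\|\ge a/2$, it equals the first coordinate vector $e$ of $\mathbb R^d$. So it extends across the axis $z_k=-a$, and $F=e$ for $\|\xi\|\ge2a$. With $\mu_1=\nu/(4a)$, put
$$\tilde F(\xi)=F(\xi)-\mu_1\min\big\{1,\big(\|\xi\|/(2a)-1\big)_+\big\}\,\xi.$$
In the variable $x=(\mu_1\xi-e)/2$, this is the system $x'=-\mu_1x$, modified inside the closed ball $B_0$ with center $-e/2$ and radius $\nu/2$.

Make a scaled copy of this modification, with its own sign array, in each ball
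$$B_i=\nu^iB_0,\qquad0\le i<I:=1+\Big\lfloor\frac{\log(1/(4\delta))}{\log(1/\nu)}\Big\rfloor.$$
These balls lie in the interior of $\Omega_\delta$ and occupy disjoint ranges of $\|x\|$. Also $c\log(1/\delta)\le I\le C\log(1/\delta)$.

Finally, divide the whole field by $1+3\nu$ and call it $f_\sigma$. Here $\sigma=(\sigma_{i,p,j})$ now collects all $I$ arrays, and it is admissible if each of them is. Outside the balls, $f_\sigma(x)=-\mu_0x$ with $\mu_0=\mu_1/(1+3\nu)$.

**Lemma 5.** *Every $f_\sigma$ satisfies Assumption 1. If $\sigma$ is admissible, each trajectory meets each $B_i$ during at most one time interval, of length at most $T:=(2+8\nu)\log(1/\eta)+C$. In that case $r(t)=\|\Phi^tx\|$ satisfies*
$$\sup_{t\ge0}r(t)\le(1+3\nu)\|x\|,\qquad\int_0^\infty r\le T'\|x\|, \tag{8}$$
*where $T':=(2+20\nu)\log(1/\eta)+C\ge T$.*

*Proof.* The clock part of $F$ is a rotation of angular speed $\omega$ times a $(4/a)$-Lipschitz cutoff. It is supported within distance $3a/2$ of the axis, so its Lipschitz constant is at most $7\omega\le\nu$.

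The remaining part of $F$ is constant outside the tube $\|z\|<a_2$. In the tube, its derivative has norm at most $1+\nu$ along the sections $s=\text{const}$, and at most $C/a$ in the orthogonal direction. Choose $a$ so that $C/a\le\nu$. Then $F$ is $(1+3\nu)$-Lipschitz.

The added term in $\tilde F$ is $3\mu_1$-Lipschitz and is supported where $F$ is constant, so $\tilde F$ is $(1+3\nu)$-Lipschitz too. Changes of variable by similarities preserve Lipschitz constants and travel times. Hence $f_\sigma$ is $1$-Lipschitz.

Let $\sigma$ be admissible. A trajectory of $\tilde F$ that leaves the ball $\|\xi\|\le4a$ continues along a straight line and does not return. In the shell $2a\le\|\xi\|\le4a$ we have $\xi_1'\ge1-\nu$. The ball $\|\xi\|\le2a$ can be left only where $\xi_1\ge0$ and entered only where $\xi_1\le0$, so it too is visited at most once.

Inside this smaller ball, the trajectory visits the tube at most once, for a time bounded by Lemma 4. At all other times in $\|\xi\|\le4a$ we have $\xi_1'\ge\frac12$, and these times add up to at most $32a$. Multiplying by $1+3\nu$ gives the bound $T$.

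The norm decreases outside the balls, so they are visited in increasing order of $i$. Within a ball the norm varies by a factor of at most $\iota:=(1+\nu)/(1-\nu)\le1+3\nu$. In the successive balls visited, $r$ is therefore at most $\iota\|x\|,\ \iota\nu\|x\|,\ \iota\nu^2\|x\|,\dots$. This proves the first bound in (8).

These visits contribute at most $\iota T\|x\|/(1-\nu)\le(1+4\nu)T\|x\|$ to the integral. An interval outside the balls contributes at most its initial norm divided by $\mu_0$, and these contributions sum to at most $C\|x\|$. This proves the second bound. ∎

For $\chi$ large, we now let $n$ be the largest integer with $T'\le(1-\varepsilon/2)\chi$. The total number of signs is $M=Ib^{nk}N\ge I\eta^{-(1-\nu)d}$. By the second condition in (5),
$$e^{-\chi}\le\eta\le e^{-(1-\varepsilon)\chi/2},\qquad M\ge e^{(1-3\varepsilon/4)d\chi/2}\log(1/\delta). \tag{9}$$

**Lemma 6.** *For every admissible $\sigma$, the field $f_\sigma$ belongs to $\mathcal F$.*

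*Proof.* Let $\alpha_1=\alpha+\nu$ and $\gamma_1=(1+2\nu)\gamma$. For a large horizon $t_1$, define the Lipschitz function
$$U(x)=\max_{0\le t\le t_1}\Xi(t),\qquad\Xi(t)=\alpha_1r(t)+\gamma_1\int_0^tr.$$
By (8) and the first condition in (5), $\alpha_1\|x\|\le U(x)\le\beta_1\|x\|$ for some $\beta_1<\beta$. Since $r'\le r$, for small $h>0$ we have
$$U(\Phi^hx)+\gamma_1\int_0^hr=\max_{h\le t\le t_1+h}\Xi(t)\le U(x)+(\alpha_1+\gamma_1)\int_{t_1}^{t_1+h}r.$$
By (8), $r(t_1)\le2\min_{[0,t_1]}r\le2T'\|x\|/t_1$. For large $t_1$ we thus get $DU\cdot f_\sigma\le-(1+\nu)\gamma\|x\|$ almost everywhere. Lemma 2 with a small enough $s$ supplies $V^*$. ∎

### D. Lower bounds for approximation and certification

Call a pair $(i,p)$ a *track*. Its $j$-th *cell* is the open subset of $B_i$ that corresponds to $\{\tau_j\zeta_p>0\}$. The $M$ cells are disjoint. In a cell, $f_\sigma$ depends only on the sign of that cell, and outside the cells it does not depend on $\sigma$.

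On each track we mark points $y(j,l)$ for integers $0\le j\le N$ and $|l|\le N$. The point $y(j,l)$ has $z=p+(2\kappa l/N)e$, and its clock value is $j/N$ after the start of Stage 2. Let $Y$ be the set of marked points on all tracks. By (9),
$$\log|Y|\le C\chi\log\log(4/\delta). \tag{10}$$

For any $\sigma$, admissible or not, the flow of $f_\sigma$ makes the following moves within $B_i$:
$$y(j-1,l)\ \longrightarrow\ y(j,l+\sigma_{i,p,j})\quad(|l|<N),\qquad\qquad y(N,0)\ \longrightarrow\ y(0,0). \tag{11}$$
The first follows from (6), since $2\kappa\le\eta/4$. The second holds because Stage 3, $S_1$ and $S_2$ all fix $p$. In particular, a track whose signs sum to zero carries a periodic orbit.

Call two functions *equivalent* if they satisfy the same strict inequalities $V(x)>V(y)$ for $x,y\in Y$. All admissible arrays give the same return map. Even so, the next lemma shows that a Lyapunov function must encode a fixed fraction of the individual signs.

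**Lemma 7.** *Fix an equivalence class. The fraction of admissible $\sigma$ for which $f_\sigma$ has a $\delta$-accurate Lyapunov function in this class is at most $2^{-M/5}$.*

*Proof.* Let $\Sigma$ be the set of these $\sigma$, and assume it is nonempty. Fix a track, and let $Z$ be the set of positions on it at which every member of $\Sigma$ has sign $+1$. We claim that $|Z|>N/2$.

Suppose not. Any member of $\Sigma$ then has at least $N/4$ plus signs on this track outside $Z$. Reverse exactly $N/4$ of them. The resulting signs $\hat\sigma_1,\dots,\hat\sigma_N$ sum to zero, and each $\hat\sigma_j$ occurs at position $j$ in some member of $\Sigma$.

Put $l_j=\hat\sigma_1+\dots+\hat\sigma_j$. By (11), each inequality in the chain
$$V(y(0,0))>V(y(1,l_1))>\dots>V(y(N,0))>V(y(0,0))$$
holds for some function of the class, and hence for all of them. This is impossible, so the claim holds.

A uniformly random admissible array has plus signs on all of $Z$ with probability at most $(3/4)^{N/2}\le2^{-N/5}$. The $M/N$ tracks are independent, and the lemma follows. ∎

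We use the following bound from [15]; see also [17, Theorem 8.8]. Consider a feed-forward architecture with $m\ge2$ real parameters, $H$ layers, and a thresholded linear output. Suppose its activations are fixed piecewise polynomials of bounded degree with a bounded number of pieces. Then its VC dimension is $O(mH(H+\log m))$. By Sauer's lemma, a class of VC dimension $D_0$ produces at most $(N_0+1)^{D_0}$ patterns on $N_0$ inputs.

**Theorem 2.** *Let $d\ge5$, let $\chi$ be large, and let $0<\delta\le1/4$. There is an $f\in\mathcal F$ with the following three properties.*

*(a) If a RePU Lyapunov-Net with at most $m\ge1$ nonzero real weights and depth at most $H$ is $\delta$-accurate for $f$, then*
$$mH(H+\log m)\ge\frac{S_-}{\log\log(4/\delta)}.$$

*(b) For every set $X$ of at most $S_-$ points, some field $g$ satisfies Assumption 1, agrees with $f$ on $X$, and has a periodic orbit in $\Omega_\delta$. So $X$ does not certify $f$, even if it is chosen with knowledge of $f$.*

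*(c) The field in (b) can be chosen with $\|g(x)-f(x)\|\le Le^{-(1-\varepsilon)\chi/2}\|x\|$ for all $x$.*

*The class $\mathcal F$ also has the following two properties.*

*(d) A list of functions that contains a $\delta$-accurate Lyapunov function for every field in $\mathcal F$ has at least $2^{S_-}$ entries.*

*(e) Suppose an algorithm, possibly adaptive and randomized, evaluates an unknown field of $\mathcal F$ at no more than $S_-$ points and returns a function. Then for some field in $\mathcal F$, the output is $\delta$-accurate with probability at most $2^{-S_-}$.*

*Proof.* By (9), $M\ge e^{\varepsilon d\chi/8}S_-$. By Lemma 6, every admissible $f_\sigma$ is in $\mathcal F$.

(a) Put $S=S_-/\log\log(4/\delta)$. We count the equivalence classes of all nets with $mH(H+\log m)\le S$. There are at most $S^2$ pairs $(m,H)$. After deleting the units that have no nonzero incoming weight, a net has at most $m$ units. So each pair allows at most $2^{Cm(H+\log m)}\le2^{CS}$ wiring diagrams.

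Fix a diagram. Treat $\phi_\theta(0)$ and $\bar\alpha$ in (1) as free parameters, and $\|x\|,\|y\|$ as extra inputs. Then $V_\theta(x)-V_\theta(y)$ is computed by an architecture with $2m+C$ parameters and at most $H+2$ layers, whose activations are RePU and the absolute value. Its VC dimension is at most $CS$, so it produces at most $(|Y|^2+1)^{CS}$ classes.

By (10), the total number of classes is at most $2^{C\chi S_-}$. This is less than $2^{M/5}$ for $\chi$ large. By Lemma 7, some admissible $f_\sigma$ has no $\delta$-accurate Lyapunov function in any of these classes. Take this field as $f$.

(b) Since $|X|<M/2$, on some track fewer than $N/2$ cells meet $X$. That track has more than $N/4$ cells with sign $+1$ that miss $X$. Reverse $N/4$ of these signs to obtain $g$. It agrees with $f$ on $X$ and satisfies Assumption 1 by Lemma 5. By (11), it has a periodic orbit in $\Omega_\delta$.

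(c) The reversal changes the field only in one ball $B_i$, and by at most $4\kappa\mu_1\nu^i\le\eta\|x\|$ there. Now apply (9).

(d) By Lemma 7, the list has at least $2^{M/5}$ entries.

(e) Fix the random choices of the algorithm and run it on the admissible fields. Each evaluation has at most two possible outcomes, so there are at most $2^{S_-}$ possible outputs. By Lemma 7, the algorithm succeeds on a fraction at most $2^{S_--M/5}\le2^{-S_-}$ of these fields. Averaging over the random choices proves (e). ∎

Part (c) also shows that the exponent in Lemma 1 is optimal for $d\ge5$. Let $V$ be $C^1$ with $DV\cdot f\le-\|x\|$ on $\Omega_\delta$. At some point of the periodic orbit of $g$ we have $DV\cdot g\ge0$, and at that point $\|DV\|\ge e^{(1-\varepsilon)\chi/2}/L$.

### E. Application to exponential stability

Stability is often specified by an overshoot and a decay rate. Both theorems carry over to that description.

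**Theorem 3.** *Fix $K>1$. Theorem 1 (for $d\ge1$) and Theorem 2 (for $d\ge5$) remain true if $\mathcal F$ is the class of $L$-Lipschitz fields on $\mathbb R^d$ with*
$$\|\Phi^tx\|\le Ke^{-\lambda t}\|x\|\qquad(x\in\mathbb R^d,\ t\ge0),$$
*and $\chi=(L/\lambda)\log K$. The constants then depend only on $d,K,\varepsilon$.*

*Proof.* Only Lemmas 1 and 6 involve Assumption 2, so it suffices to replace them.

For Lemma 1, use (2) with $\tau=(\chi+1)/2$ and $w(t)=e^{\lambda't}$, where $\lambda'=\lambda/(\chi+1)$. Since $Ke^{-2\lambda\tau}=e^{-2\lambda'\tau}$, we have $w(\tau)r(\tau)\le w(-\tau)r(-\tau)$. So the derivative of $W$ along the flow is at most $-\lambda'W$. Also $W\ge\|x\|$, because $w(t)+w(-t)\ge2$ and $r(t)\ge e^{-|t|}\|x\|$. Finally, $W$ is $Ce^\tau$-Lipschitz. Take $U=W/\lambda'$.

For Lemma 6, replace the first condition in (5) by $\iota\le K^{\varepsilon/2}$ and $\iota\nu\le K^{-2}$, where $\iota=(1+\nu)/(1-\nu)$. For $\chi$ large we have $\lambda\le\mu_0/2$, so $e^{\lambda t}r(t)$ decreases outside the balls. During a visit to a ball, it grows by a factor of at most $\iota e^{\lambda T}\le K$.

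Between two visits, $r$ is multiplied by at most $\iota\nu$. So $e^{\lambda t}r(t)$ is multiplied by at most $(\iota\nu)^{1/2}\le1/K$. Hence $e^{\lambda t}r(t)\le Kr(0)$ for all $t\ge0$. ∎

## IV. COMPARISON WITH EXISTING BOUNDS

*a) Collocation points.* Under our global assumptions, the factor $(\log(1/\delta))^d$ in [1] can be reduced to $\log(1/\delta)$, and the unquantified factor $c^{-d}$ to $e^{(1+o(1))d\chi/2}$. For $d\ge5$, Theorem 2 shows that neither the logarithm nor the exponent $d\chi/2$ can be improved. This applies also to importance sampling and to falsifiers, whenever they access $f$ only through point evaluations.

*b) Network size.* For $d\ge5$ and the depths used in Theorem 1, Theorem 2(a) gives
$$m\ge\frac{S_-}{C\chi^2(\log\log(4/\delta))^3}.$$
For fixed $\delta$, the exponent $d\chi/2$ remains a lower bound at every depth $e^{o(\chi)}$. At unrestricted depth we may assume $H\le m$, and we obtain only $2m^3\ge S_-/\log\log(4/\delta)$. For weights of finite precision, Theorem 2(d) bounds the total description length at every depth and for every fixed activation.

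*c) Converse theorems.* The exponential factor $K^{L/\lambda}$ in the forward construction [8] is replaced by its square root, which is optimal for $d\ge5$. In comparison with [11], we identify the constant in the exponent, and our bounds on points and bits cover every representation of the Lyapunov function. Our fields are Lipschitz rather than polynomial, so the results of [11] do not follow from ours.

## V. CONCLUSIONS

Under the assumptions of Lyapunov-Net, imposed globally, we found the worst-case number of collocation points and bits in each fixed dimension $d\ge5$. As $\chi=L(\beta-\alpha)/\gamma$ grows with $\alpha<\beta$ fixed, it is $e^{(1+o(1))d\chi/2}\log(1/\delta)$. Lyapunov-Nets with bounded weights and small depth attain this rate.

The upper bounds concern size and information, and we make no claim about training time. In dimensions $d\le4$ we proved only the upper bound, since our examples need two planar blocks and a clock. The exact exponents in those dimensions, for smoother fields, and for real weights at unrestricted depth are not determined here.
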